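# A Short Proof of the Bias Gap: A "Budget" View of Training Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gap between last-layer biases can create a long plateau on the line from a network's initialization to its trained parameters. Wang, Wang, Zhou and Ge (2023) proved that gradient flow on their $r$-homogeneous-weight network produces such a gap, together with zero training error, even though the classes are balanced. We give a short, self-contained proof of this theorem. Each class has a finite budget of training residual, fixed by its initial weight. Comparing the budgets shows that the loss becomes small while one class still has almost no signal, so that class must be recognized by its bias. The argument needs no induction over classes. It also removes the lower bound on the sample size, weakens the dimension requirement, and improves the margin and the gap from $\Omega(1)$ to $\Omega(\log(1/\delta))$, where $\delta$ is the initialization scale.

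## 1 Introduction

A common way to probe the loss landscape of a neural network is to evaluate it on the segment between its initial and final parameters. Goodfellow et al. (2015) found that the loss decreases monotonically along this segment. On deeper networks, Frankle (2020) found that the loss and the error stay high for most of the way.

Wang et al. (2023) traced the error plateau to the last-layer biases. With a small initialization and interpolation coefficient $\alpha$, the weights of a depth-$r$ network contribute at order $\alpha^r$, and the biases at order $\alpha$. If one bias exceeds all the others, it decides every prediction over a long range of $\alpha$. The hard part is to show that training produces such a bias, and their main theorem (Theorem 2 of that paper) does so for a simple model.

Their proof follows the classes as they are learned, one at a time. It is an induction with four stages per class, supported by twelve lemmas. Must the trajectory be followed this closely? We show that it is enough to control time integrals of the residuals.

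### 1.1 Our results

The proof is built on one statement about the dynamics.

**Claim 1 (informal).** *The class with the smallest initial weight on its own feature keeps a negligible signal, and the training residuals nevertheless become small.*

Proposition 1 makes this precise. A class with no signal can have a small residual only if its bias is far above the rest, and this gives the bias gap (Theorem 1).

For intuition, remove the noise. The weight $w_i$ of class $i$ on its own feature then obeys $\dot w_i=rw_i^{r-1}p_i$, where the *residual* $p_i$ is the probability given to wrong labels on class $i$. Hence $z_i=w_i^{2-r}/(r(r-2))$ obeys $\dot z_i=-p_i$. We view $z_i$ as a *budget*: it is always positive, and $w_i$ is large only when the budget is nearly spent.

Two classes with small weights spend at the same rate, up to the speed of the biases, and gradient flow has small average speed. The class with the largest budget therefore outlasts all the others. Once the others have run out, it has almost nothing more to pay.

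This replaces the induction, the tensor power comparison and the four lemmas on bias differences in the original proof. The noise is handled by one multiplicative estimate that holds throughout training.

### 1.2 Related works

**Monotonic linear interpolation.** The closest work is Wang et al. (2023), and we know of no other proof of their theorem. The model is theirs. So are the observations that unlearned classes move together and that the last class is classified by its bias. Our contribution is a shorter way to establish this picture. We neither use nor reprove their finer description of the trajectory (their Proposition 1). Lucas et al. (2021) and Tao et al. (2024) study other aspects of the interpolation curve.

**Training from small initialization.** The substitution $w\mapsto w^{2-r}$ is standard for deep diagonal networks (Woodworth et al., 2020; see also Gissin et al., 2020). It is closely related to the tensor power comparison of Allen-Zhu and Li (2020). Pesme and Flammarion (2023) use integrated gradients to determine when a coordinate becomes active. Tracking monotone coefficients in place of inner products is an idea from the signal-noise decomposition of Cao et al. (2022), and we use one coefficient per pair of classes. The energy identity for gradient flow and the conservation of the sum of softmax biases are well known.

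## 2 Preliminaries

We work in the setting of Wang et al. (2023, Section 4), with constants $k\ge2$ and $r\ge3$.

**$r$-homogeneous-weight network:** The parameters are $\theta=(W,b)\in\mathbb R^{k\times d}\times\mathbb R^k$. For $i\in[k]=\{1,\dots,k\}$, set
$$a_i(x)=\langle W_{i,:},x\rangle,\qquad f_i(x)=a_i(x)^r+b_i,\qquad Z(x)=\sum_{m\in[k]}e^{f_m(x)},\qquad u_i(x)=\frac{e^{f_i(x)}}{Z(x)}.$$
The term $a_i(x)^r$ is the *signal* of output $i$.

**Dataset:** Each class $\mathcal S_i$ consists of $N/k$ samples $x=e_i+\xi_x$, with independent noises $\xi_x\sim\mathcal N(0,\frac{\sigma^2}{d}I)$. We write $\mathbb E_i$ for the average over $x\in\mathcal S_i$. The residual of class $i$ is $p_i=\mathbb E_i[1-u_i]$.

**Optimization:** Initially $b=0$, and the entries of $W$ are absolute values of independent $\mathcal N(0,\delta^2)$ variables. Training is gradient flow on $\mathcal L=\sum_i\mathbb E_i[-\log u_i]$, which is $k/N$ times the total cross-entropy. Explicitly,
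$$\dot W_{i,:}=\sum_{j}\mathbb E_j[c_i(x)\,x],\qquad c_i(x):=r\big(\mathbf 1\{x\in\mathcal S_i\}-u_i(x)\big)a_i(x)^{r-1},\tag{1}$$
$$\dot b_i=1-\sum_j\mathbb E_j[u_i]=p_i-\sum_{j\ne i}\mathbb E_j[u_i].\tag{2}$$
Since $\dot{\mathcal L}=-\|\dot\theta\|^2$ and $\mathcal L\ge0$, the loss is non-increasing, and Cauchy–Schwarz gives
$$\int_0^t\|\dot\theta\|\le\sqrt{t\,\mathcal L^{(0)}}.\tag{3}$$

**Notations:** A superscript $(t)$ indicates time and is dropped when clear. We put
$$\ell=\log(1/\delta),\qquad \tau=\delta^{2-r},\qquad T=\ell\tau,\qquad s=\epsilon^2\ell^{-1/(r-2)}.$$
Constants in $O,\Omega,\Theta$ depend only on $k$ and $r$, and in particular not on $\epsilon$. An $O(\cdot)$ term in an equality may have either sign. We first fix a sufficiently small $\epsilon=\epsilon(k,r)\le1/2$ and then take $\delta$ sufficiently small.

## 3 Residual budgets for creating a bias gap

**Theorem 1.** *There are $\epsilon,\delta_0>0$, depending only on $k$ and $r$, with the following property. Suppose*
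$$\delta\le\delta_0,\qquad \sigma\sqrt{\log N}\le s,\qquad d\ge\ell/\delta^{r},$$
*and let $i^*=\arg\min_iW^{(0)}_{i,i}$. With probability at least $0.99$ over the initialization and the samples, at time $T=\log(1/\delta)/\delta^{r-2}$ we have*

1. *zero error: $f_i^{(T)}(x)-f_j^{(T)}(x)\ge\Omega(\log(1/\delta))$ whenever $x\in\mathcal S_i$ and $j\neq i$;*
2. *bias gap: $b^{(T)}_{i^*}-\max_{i\ne i^*}b_i^{(T)}\ge\Omega(\log(1/\delta))$.*

*Both conclusions hold throughout an interval $[T_0,T]$ with $T_0=O(1/\delta^{r-2})$.*

This contains Theorem 2 of Wang et al. (2023). That theorem gives margin and gap $\Omega(1)$ at some time $\Theta(\log(1/\delta)/\delta^{r-2})$. It assumes $\delta\le\Theta(1)$, $\sigma\le\widetilde\Theta(1)$, $d\ge\widetilde\Theta(1/\delta^{2r-2})$ and $N\ge\widetilde\Theta(1/\delta^{r-1})$, where tildes hide polylogarithmic factors. Our condition on $\sigma$ has the same logarithmic factors that their proof needs for the off-diagonal weights. Our condition on $d$ is weaker, and we need no lower bound on $N$.

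We now state the steps of the proof, which is given in full in Appendix A. Relabel the classes so that $i^*=k$. Define *effective weights* $w_{ij}$, for $i,j\in[k]$, and *budgets* $z_i$ by
$$w_{ij}^{(0)}=W^{(0)}_{i,j},\qquad \dot w_{ij}=\mathbb E_j[c_i],\qquad z_i=\frac{w_{ii}^{2-r}}{r(r-2)}.$$
Without noise, $w_{ij}$ would equal $W_{i,j}$.

**Proposition 1 (Unspent Budget).** *Under the assumptions of Theorem 1, with probability at least $0.99$ there is a time $t_*=O(\tau)$ such that*

1. ***(small residuals)*** $\int_{t_*}^T\sum_ip_i=O(\sqrt\tau)$;
2. ***(small last weight)*** $w_{kk}=O(\delta)$ *on* $[0,T]$.

**Reducing to the effective weights.** Randomness enters only through the first lemma. All later statements are made on its event.

**Lemma 1 (Initialization).** *With probability at least $0.99$, the following hold for all $i,j,m\in[k]$, $x\in\mathcal S_j$ and $x'\in\mathcal S_m$:*

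1. *$w_{ij}^{(0)}=\Theta(\delta)$, and $|z_i^{(0)}-z_j^{(0)}|\ge\Omega(\tau)$ if $i\ne j$;*
2. *$a_i^{(0)}(x)=w_{ij}^{(0)}+O(s\delta)$, and hence $\mathcal L^{(0)}=O(1)$;*
3. *$\langle x,x'\rangle=1+O(s)$ if $j=m$, and $\langle x,x'\rangle=O(s/\sqrt d)$ if $j\ne m$.*

Each effective weight turns out to be monotone. The error that accumulates from the noise is therefore bounded in terms of net changes in these weights.

**Lemma 2 (Tracking).** *The flow exists on $[0,T]$. On this interval $w_{ij}>0$ and*
$$|a_i(x)-w_{ij}|<\epsilon\, w_{ij}\qquad\text{for all } i,j\in[k],\ x\in\mathcal S_j.\tag{4}$$
*Moreover, $0<a_i(x)\le O(\delta)$ for training samples $x\notin\mathcal S_i$. Each $z_i$ is non-increasing, and*
$$\int_t^{t'}p_i=(1+O(\epsilon))\big(z_i^{(t)}-z_i^{(t')}\big)\qquad\text{for }0\le t\le t'\le T.\tag{5}$$

**Controlling the biases.** A crude bound is enough. It also shows that the gap in Theorem 1 has the correct order.

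**Lemma 3 (Bias Size).** *On $[0,T]$ we have $|b_i|=O(\ell)$ for every $i$.*

**Comparing two classes.** While two classes both have small weights, the network cannot tell them apart. Their residuals cannot both be small, and any difference between the residuals forces the biases to move.

**Lemma 4 (Equal Spending).** *Let $j<k$. At any time in $[0,T]$ at which $w_{jj},w_{kk}\le\sqrt\delta$,*
$$p_j+p_k\ge\tfrac12\qquad\text{and}\qquad |p_k-p_j|\le|\dot b_k-\dot b_j|+O(\delta).$$

By (3), the biases travel only $O(\sqrt\tau)$ in time $O(\tau)$. This is too little to close the initial $\Omega(\tau)$ difference between two budgets.

## 4 Conclusion

In the $r$-homogeneous-weight network, the bias gap appears because the data are fitted before the last class has spent its budget. Proving this requires neither the order in which the other classes are learned nor the ordering of the biases along the way. The argument does rely on orthogonal class features, and we leave correlated features open.

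## A Proof of the bias gap

We derive Theorem 1 from Proposition 1 and the lemmas, and then prove the proposition. The lemmas are proved in Section A.1, each using only earlier lemmas.

**Proof of Theorem 1.** Set $T_0=t_*+\tau$, which is less than $T$ for small $\delta$. Fix $t\in[T_0,T]$.

**Small loss.** For $x\in\mathcal S_i$ and $j\ne i$, Lemmas 2 and 3 give $f_j(x)-f_i(x)\le O(\ell)$ on $[0,T]$. So the sample loss $y=-\log u_i(x)$ is $O(\ell)$. The inequality $y\le(1+y)(1-e^{-y})$, a rearrangement of $1+y\le e^y$, now gives $\mathcal L\le O(\ell)\sum_ip_i$. Since the loss is non-increasing, Proposition 1 yields
$$\mathcal L^{(t)}\le\frac1\tau\int_{t_*}^{t_*+\tau}\mathcal L\le O(\ell/\sqrt\tau)\le\tau^{-1/3}.$$

**Zero error.** At time $t$, each class $\mathcal S_i$ therefore contains a sample $x^*$ with $1-u_i(x^*)\le-\log u_i(x^*)\le\tau^{-1/3}$. For $j\ne i$, its margin is
$$M:=f_i(x^*)-f_j(x^*)=\log\frac{u_i(x^*)}{u_j(x^*)}\ge\log(\tau^{1/3}-1)\ge\Omega(\ell).$$
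Let $\rho=\big(\frac{1-\epsilon}{1+\epsilon}\big)^r=1-O(\epsilon)$. By (4), every $x\in\mathcal S_i$ satisfies $a_i(x)^r\ge\rho\,a_i(x^*)^r\ge\rho(M-b_i+b_j)$. Using Lemmas 2 and 3 again,
$$f_i(x)-f_j(x)\ge\rho M+(1-\rho)(b_i-b_j)-a_j(x)^r\ge\Omega(\ell)-O(\epsilon\ell)-O(\delta^r)\ge\Omega(\ell).$$

**Bias gap.** Take $x\in\mathcal S_k$. By Proposition 1 and (4), $a_k(x)=O(\delta)$. Thus for every $j<k$,
$$b_k-b_j\ge f_k(x)-f_j(x)-a_k(x)^r\ge\Omega(\ell).\qquad\square$$

**Proof of Proposition 1.** Fix $j<k$. Let $t_j$ be the first time in $[0,T]$ at which $\max(w_{jj},w_{kk})=\sqrt\delta$, or $T$ if there is no such time. Both weights start below $\sqrt\delta$, so Lemma 4 applies on $[0,t_j]$. The budgets are positive and at most $O(\tau)$, so (5) gives
$$t_j/2\le\int_0^{t_j}(p_j+p_k)=O(\tau).$$
In particular $t_j<T$ for small $\delta$.

Class $k$ has the largest initial budget. Applying (5), and then Lemma 1, Lemma 4 and (3), we obtain
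$$
\begin{aligned}
z_k^{(t_j)}-z_j^{(t_j)}&\ge z_k^{(0)}-z_j^{(0)}-\int_0^{t_j}|p_k-p_j|-O(\epsilon\tau)\\
&\ge\Omega(\tau)-O(\sqrt\tau+\delta\tau+\epsilon\tau)\ \ge\ \Omega(\tau).
\end{aligned}
$$
So $w_{jj}>w_{kk}$ at time $t_j$, and it is $w_{jj}$ that equals $\sqrt\delta$. Hence
$$z_j^{(t_j)}\le\sqrt\tau\qquad\text{and}\qquad z_k^{(t_j)}\ge\Omega(\tau).$$

Let $t_*=\max_{j<k}t_j=O(\tau)$. For each $j<k$, (5) gives $\int_{t_*}^Tp_j\le\int_{t_j}^Tp_j=O(\sqrt\tau)$. For class $k$, (2) and $u_k\le1-u_j$ give
$$p_k\le\dot b_k+\sum_{j<k}p_j.$$
Integrating and using Lemma 3, we get $\int_{t_*}^Tp_k\le O(\ell+\sqrt\tau)=O(\sqrt\tau)$. This proves the first item.

Finally, (5) gives $z_k^{(T)}\ge z_k^{(t_*)}-O(\sqrt\tau)\ge\Omega(\tau)$. Since $z_k$ is non-increasing, $z_k\ge\Omega(\tau)$ on all of $[0,T]$, which is the second item. $\square$

### A.1 Proof of lemmas

**Proof of Lemma 1.** The law of $(W^{(0)}_{i,j}/\delta)_{i,j\in[k]}$ depends only on $k$, and its entries are almost surely positive and distinct. So item 1 holds with probability at least $0.998$ for suitable constants. By Markov's inequality, $\|W^{(0)}\|_F=O(\delta\sqrt d)$ with probability at least $0.998$.

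Write $\xi_x=\sigma g/\sqrt d$ with $g$ standard Gaussian. Convexity gives $\mathbb E\,e^{\|g\|^2/(4d)}\le\mathbb E\,e^{g_1^2/4}=\sqrt2$. Recall that $\sigma\sqrt{\log N}\le s$. For any vector $v$ independent of $\xi_x$, Markov's inequality and the Gaussian tail bound give
$$\Pr\big[\|\xi_x\|>Cs\big]\le\sqrt2\,N^{-C^2/4},\qquad \Pr\Big[|\langle v,\xi_x\rangle|>\frac{Cs\|v\|}{\sqrt d}\Big]\le2N^{-C^2/2}.$$
Apply these to every sample $x$, with $v$ ranging over $e_1,\dots,e_k$, the rows of $W^{(0)}$, and the noises of the other samples. There are $O(N^2)$ events and $N\ge2$, so a large constant $C$ makes their total probability at most $0.006$.

Item 2 now follows from $a_i^{(0)}(x)-w_{ij}^{(0)}=\langle W^{(0)}_{i,:},\xi_x\rangle$. Item 3 follows by expanding $\langle e_j+\xi_x,e_m+\xi_{x'}\rangle$. $\square$

**Proof of Lemma 2.** The inequalities (4) define an open set $U$ of triples $(W,b,w)$. On $U$, all $w_{ij}$ and $a_i(x)$ are positive, and the differential equations are smooth. The initial point lies in $U$ by Lemma 1. Consider any $t\le T$ such that the solution exists and stays in $U$ on $[0,t]$.

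First we bound the effective weights. By (3) and $\|x\|=O(1)$, we have $w_{ij}\le2a_i(x)=O(\sqrt T)$ for $x\in\mathcal S_j$. Also $|\dot w_{ij}|\le r(2w_{ij})^{r-1}$, so $w_{ij}^{2-r}$ has derivative $O(1)$ and is at most $O(\tau+T)=O(T)$. Therefore
$$\Omega\big(\delta\ell^{-1/(r-2)}\big)\le w_{ij}\le O(\sqrt T).\tag{6}$$

Next, $c_i$ is positive on $\mathcal S_i$ and negative on the other classes. So $w_{ii}$ increases, $w_{im}$ decreases for $m\ne i$, and $\mathbb E_m|c_i|=|\dot w_{im}|$ for all $m$. For $x\in\mathcal S_j$, equation (1) and Lemma 1 give
$$|\dot a_i(x)-\dot w_{ij}|=\Big|\sum_m\mathbb E_{x'\in\mathcal S_m}\big[c_i(x')\big(\langle x,x'\rangle-\mathbf 1\{m=j\}\big)\big]\Big|\le O(s)|\dot w_{ij}|+O\Big(\frac s{\sqrt d}\Big)\sum_{m\ne j}|\dot w_{im}|.$$
By monotonicity, $\int_0^t|\dot w_{im}|\le w_{im}^{(t)}+O(\delta)$. Integrating, and adding the initial error from Lemma 1, we get at time $t$
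$$|a_i(x)-w_{ij}|\le O(s)\big(\delta+w_{ij}+\sqrt{T/d}\big)\le O(\epsilon^2)\,w_{ij}\le\frac\epsilon2\,w_{ij}.\tag{7}$$
The first step uses the upper bound in (6). The second uses $\sqrt{T/d}\le\delta$, the definition of $s$, and the lower bound in (6).

Together, (3), (6) and (7) confine the solution to a compact subset of $U$ that does not depend on $t$. The solution therefore exists and stays in $U$ on all of $[0,T]$.

For $x\in\mathcal S_j$ with $j\ne i$, we now have $0<a_i(x)\le2w_{ij}\le2w_{ij}^{(0)}=O(\delta)$. Finally,
$$-\dot z_i=\frac{\dot w_{ii}}{r\,w_{ii}^{r-1}}=\mathbb E_i\Big[(1-u_i)\Big(\frac{a_i}{w_{ii}}\Big)^{r-1}\Big]=(1+O(\epsilon))\,p_i,$$
which integrates to (5). $\square$

**Proof of Lemma 3.** By (2), $\sum_i\dot b_i=0$, so $\sum_ib_i=0$. Some bias is thus nonnegative. All signals are positive, so $Z(x)\ge1$ on the training set.

For $x\notin\mathcal S_i$, Lemma 2 then gives $u_i(x)\le e^{b_i+O(\delta^r)}\le2e^{b_i}$. By (2), $\dot b_i\ge-2ke^{b_i}$, that is, $\frac{d}{dt}e^{-b_i}\le2k$. Hence $b_i\ge-\log(1+2kT)$ for every $i$. Since the biases sum to zero, $|b_i|\le k\log(1+2kT)=O(\ell)$. $\square$

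**Proof of Lemma 4.** By Lemma 2, the signals of outputs $j$ and $k$ are at most $O(\delta^{r/2})\le O(\delta)$ on every sample. For any $i$ we have $0\le u_i-e^{b_i}/Z=u_i(1-e^{-a_i^r})\le a_i^r$. It follows that
$$\mathbb E_m[u_j-u_k]=(e^{b_j}-e^{b_k})\,\mathbb E_m[1/Z]+O(\delta)\qquad\text{for all }m\in[k].$$
The leading terms on the right all have the same sign. By (2), the left sides sum to $\dot b_k-\dot b_j$. Therefore
$$\big|\mathbb E_k[u_j-u_k]\big|\le|\dot b_k-\dot b_j|+O(\delta).$$

On $\mathcal S_j\cup\mathcal S_k$, all $k$ signals are $O(\delta)$, so $u_j(x)=e^{b_j}/\sum_me^{b_m}+O(\delta)$ there. Thus $p_j=1-\mathbb E_k[u_j]+O(\delta)$, while $p_k=1-\mathbb E_k[u_k]$ by definition. Subtracting and adding,
$$p_k-p_j=\mathbb E_k[u_j-u_k]+O(\delta),\qquad p_j+p_k=2-\mathbb E_k[u_j+u_k]+O(\delta)\ge1-O(\delta).$$
Both claims follow. $\square$
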